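\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lst}{\leq_{\mathrm{st}}}

\title{The exact worth of easily improvable evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chikina and Pegden showed that when failures go unpublished and the interest in a hypothesis is uncertain, weak evidence for the hypothesis can count against it. They proposed that evidence be judged by the effort needed to improve it. Their model contains no measure of that effort, and its conclusions depend on a prior for the interest.

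We determine what easily improvable evidence is worth, without a prior. Suppose that investigators add one observation at a time until they succeed or give up, and that only successes are published. For Gaussian data, in the limit of small effects and long studies, $k$ published studies give a reader who does not know the interest exactly the power of $k/4$ \emph{observations}. This depends neither on the sizes of the studies nor on the significance threshold. No method does better, even with all the raw data, and an explicit test attains the bound. The law extends to all log-concave exponential families, and in the symmetric case the constant is the kurtosis divided by $12$. We also show that every valid method with any power on such a literature exhibits an improvable evidence paradox.
\end{abstract}

\section{Introduction}

Readers of the scientific literature mostly see the studies that worked \cite{ioannidis,andrewskasy}. Many of these studies were also free to grow until they worked. Collecting more data after a disappointing look at the results is a commonly admitted practice \cite{john}. With suitably adjusted thresholds it is also a respectable one, and it underlies sequential clinical trials and anytime-valid testing \cite{wald,obf,allin}.

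The established remedy for publication bias is to analyze each study conditionally on its having succeeded \cite{hedges,pcurve,puniform}. This requires no knowledge of how many attempts were made. For studies of fixed size it retains a constant fraction of the information in each study, so larger studies still count for proportionally more. Chikina and Pegden \cite{CP} argued that a further property of a study matters, namely how easily it could have been improved. In a model with weak and strong experiments and a sufficiently overdispersed prior on the interest in a hypothesis, they proved that each weak success makes the hypothesis less likely. They regarded the practical lesson as qualitative, since readers cannot be expected to specify such a prior. Their work leaves open how much easily improvable evidence is actually worth.

We answer this question when a study is improved by adding data to it. We measure the effort of improvement by the smallest batch of data that an investigator can add before testing again, and we call such a batch an \emph{observation}. We consider every method of reading the literature that controls false positives whatever the interest may be, and we find the best possible power. For Gaussian data the answer is this: \textbf{a study that was extended until it succeeded is worth one quarter of one observation, however many observations it contains.}

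In this setting, then, the effort of improvement is the only feature of a long study that determines its worth. Larger samples and stricter significance thresholds add nothing. Moreover, a reader can collect the remaining quarter of an observation only by counting some successful studies against the hypothesis. The paradox of \cite{CP} is therefore forced on every valid method that has any power.

\section{A motivating example}

We begin with a case in which the studies are worth nothing at all.

A remedy is compared with a placebo in pairs of patients. Either it is helpful and wins each pair with probability $.55$, or it is harmful and wins with probability $.45$. Each investigator enrolls one pair at a time, and publishes as soon as the remedy leads by $15$. Investigators may give up at any point, by any rule, and those who do are never heard from.

Each published trial looks good. It may contain hundreds of patients, and its data are $(11/9)^{15}\approx 20$ times as likely under a helpful remedy as under a harmful one. But this ratio is the same for \emph{every} publishable sequence of wins and losses. So consider two countries whose investigators behave identically. In the first the remedy is helpful. In the second it is harmful, and $(11/9)^{15}$ times as many investigators take an interest in it. If the numbers of investigators are Poisson, the two literatures have exactly the same distribution. They agree in the number of trials, in the lengths of the trials, and in the patient-by-patient records. A million such trials cannot tell us which country we are in.

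The underlying symmetry of the gambler's ruin problem is classical \cite{stern}. It arises because these investigators can improve their evidence in such fine steps that they stop with exactly the amount required. With continuous data they overshoot the requirement slightly, and by slightly more when the hypothesis is true. We will see that this overshoot is all that a reader has to go on.

\section{The information in a published study}\label{s.fixed}

For comparison, we recall what happens when a study cannot be extended. Let $X_1,\dots,X_n$ be independent $N(\theta,1)$ variables with sum $S_n$, and suppose that the study is published if $S_n>c\sqrt n$. Conditioned on publication, the data form an exponential family with sufficient statistic $S_n$. Their Fisher information at $\theta=0$ is
\[
\Var\brac{S_n\mid S_n>c\sqrt n}=n\,\Var(Z\mid Z>c),
\]
where $Z$ is standard normal. For $c=1.96$ this is about $.117n$. A single observation that is reported regardless of its value has information $1$. Thus a published study of $400$ subjects is worth about $47$ such subjects.

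One might expect a similar discount for a study that reached the same size, with the same $p$-value, by testing after each subject. We will find that its worth does not grow with $n$ at all.

\section{The model and the main result}\label{s.main}

Fix a log-concave probability density $f$ with mean $0$ and variance $1$, and let $\psi(\theta)=\log\int e^{\theta x}f(x)\,dx$. We consider only values of $\theta$ for which this is finite. Under $P_\theta$, observations $X_1,X_2,\dots$ are independent with density $f_\theta(x)=e^{\theta x-\psi(\theta)}f(x)$, and $S_n=X_1+\dots+X_n$. The hypothesis $H$ is false if $\theta=0$ and true if $\theta>0$. The Gaussian case is $f_\theta=N(\theta,1)$.

A \emph{protocol} consists of two nondecreasing sequences $-\infty\leq a_n<b_n$ such that $b_n\geq0$ and $b_n/n$ is nonincreasing. The last condition says that a larger study is never required to show a larger average effect. An attempt continues while $a_n\leq S_n\leq b_n$. It is dropped if it falls below $a_n$, and it \emph{succeeds} if it rises above $b_n$. We write $\{\tau=n\}$ for the event that it succeeds at size $n$, and we call $R=S_\tau-b_\tau$ its \emph{overshoot}. Examples of success thresholds include:
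\begin{itemize}
\item $b_n=(\log A+n\psi(\theta))/\theta$, which demands a likelihood ratio above $A>1$, as in Wald's sequential test \cite{wald};
\item constant $b_n$, as in the design of O'Brien and Fleming \cite{obf};
\item $b_n=c\sqrt n$, which for Gaussian data demands a fixed nominal $p$-value.
\end{itemize}

An \emph{interest profile} is a sequence $I(n)\geq0$. We think of $I(n)$ as the expected number of attempts that have the resources to reach size $n$, and that would be published if they succeeded at that size. The \emph{literature} is generated as follows:
\begin{itemize}
\item Independently for each $n$, the number of published studies of size $n$ is Poisson with mean $I(n)P_\theta(\tau=n)$.
\item The raw data of these studies are independent draws from $P_\theta(\,\cdot\mid\tau=n)$.
\end{itemize}
We always assume that the expected number of published studies,
\[
k=\sum_n I(n)P_\theta(\tau=n),
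\]
is positive and finite. The reader knows $f$ and the protocol and sees all the published data, but does not know $I$.

\begin{definition}
A \emph{test} is a measurable function that assigns to each literature a probability of accepting $H$. It is \emph{valid} at level $\alpha$ if, when $\theta=0$, it accepts with probability at most $\alpha$ for every interest profile. Its \emph{power} at $(\theta,I)$ is its probability of accepting there.
\end{definition}

The \emph{overshoot test} is defined as follows. Given published studies of sizes $n_1,\dots,n_K$, it accepts if the sum of their overshoots exceeds the $(1-\alpha)$-quantile of a sum of independent draws from the laws $P_0(R\in\cdot\mid\tau=n_i)$. If $K=0$, it accepts with probability $\alpha$. Conditioning on the sizes shows that this test is valid.

Our theorem concerns literatures of long studies, for which one observation is a small step. To quantify this, let
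\[
\delta_n=\min\left\{1,\ \frac{1+b_n}{n}+\frac1{b_n-a_n}\right\},
\qquad
\Delta=\frac1k\sum_n I(n)P_\theta(\tau=n)\,\delta_n .
\]
Thus $\Delta$ is small when most published studies are large, need only a small average effect, and end at a size where the two boundaries are far apart. For instance, take Wald's test with fixed likelihood ratio thresholds and constant $I$. Its successful studies have size of order $\theta^{-2}$, and $\Delta\to0$ as $\theta\to0$.

Finally, let $L$ be the first positive value of the walk $S_n$ under $P_0$. Let $R_\infty$ have density $P_0(L>r)/\E_0L$ on $r>0$, and put
\[
\rho=\E R_\infty,\qquad w=\Var(R_\infty).
\]
These constants depend only on $f$. We write $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t.main}
Fix $f$, $\alpha\in(0,1)$ and $\eta>0$. There is a $\delta>0$ such that the following hold for every protocol, every interest profile and every $\theta>0$ with $\theta+\Delta<\delta$.
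\begin{enumerate}
\item[(a)] No valid test has power greater than $\Phi\big(\theta\sqrt{wk}-z_\alpha\big)+\eta$.
\item[(b)] The overshoot test has power at least $\Phi\big(\theta\sqrt{wk}-z_\alpha\big)-\eta$.
\end{enumerate}
If $f$ is symmetric, then $w=\E_0X_1^4/12$. In particular, $w=1/4$ for Gaussian data.
\end{theorem}
\noindent All proofs are in Section \ref{s.proofs}.

For small $\theta$, the best test based on $N$ fully reported observations has power close to $\Phi(\theta\sqrt N-z_\alpha)$. So the literature is worth $wk$ observations. The constant $w$ is $3/20$ when $f$ is uniform and $1/2$ when $f$ is Laplace. If each Gaussian observation is a batch of $m$ subjects, each published study is worth $m/4$ subjects. Its worth is proportional to the effort of improving it once more.

As a numerical example, take Gaussian data with $\theta=.1$, and read the limit at face value. One preregistered study of about $620$ subjects has power $.8$ at level $.05$. Wald's test with $A=20$ and no lower boundary also uses about $600$ subjects per study on average. Under publication bias, a reader needs about $2{,}500$ of these studies to reach the same power. Together they contain about $1.5$ million subjects.

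\bigskip

It may seem that we have made the reader too ignorant by allowing arbitrary profiles. In fact, one rival explanation of the literature accounts for the whole loss. Let $1/\kappa$ be the expectation of $e^{-\theta R}$ for a study published under $(\theta,I)$, and define
\begin{equation}\label{eq.rival}
I_0(n)=\kappa\, e^{\theta b_n-n\psi(\theta)}\,I(n).
\end{equation}
By Lemma \ref{l.tail} below, $\kappa=1+O(\theta)$.

\begin{theorem}\label{t.rival}
Theorem \ref{t.main}(a) holds for every test that accepts with probability at most $\alpha$ when $\theta=0$ and the profile is $I_0$.
\end{theorem}

For Wald's threshold, $I_0=\kappa A\cdot I$. So the bound binds a reader who knows everything about the investigators except their number, which is the form of uncertainty considered in \cite{CP}. For a constant threshold, $I_0$ is nonincreasing whenever $I$ is, so the rival explanation involves only the number of investigators and their budgets. For Gaussian data and $b_n=c\sqrt n$ we have $I_0\leq\kappa e^{c^2/2}I$. When $c=1.96$ and $\theta$ is small, this is less than seven times the true interest.

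The connection with the paradox is easiest to see for Wald's threshold. Suppose that the profile is a known sequence times a gamma-distributed factor with shape $\nu$ and rate $\beta$. Let $k_0$ and $k_\theta=\kappa Ak_0$ be the expected numbers of studies per unit of this factor when $H$ is false and true. Integrating out the factor, as in \cite{CP}, gives the likelihood ratio
\[
\brac{\frac{\beta+k_0}{\beta+k_\theta}}^{K+\nu}\prod_{i=1}^K Ae^{\theta R_i}
\ \longrightarrow\
(\kappa A)^{-\nu}\prod_{i=1}^K\frac{e^{\theta R_i}}{\kappa}
\qquad\text{as }\beta\to0 .
\]
The advertised factor $A$ of each study has cancelled. A study counts against $H$ if its overshoot is below $(\log\kappa)/\theta$, which tends to $\rho$ as $\theta+\Delta\to0$. For Gaussian data, $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx.583$ \cite{siegmund,changperes}. Our next result shows that paradoxical behavior is not peculiar to this prior, or to Bayesian readers.

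\begin{theorem}\label{t.paradox}
Fix a protocol, a profile, $\theta>0$ and $r>0$. There is a random collection of successful studies, independent of the literature, with the following properties. Its members all have overshoot less than $r$, and their expected number is at most $k(e^{\theta r}-1)$. After it is added to the literature, every valid test accepts with probability at most $\alpha+k\Pr(R>r)$, where $R$ is the overshoot of a published study.

In particular, if a valid test is never made less likely to accept by an additional successful study, then its power is at most $\alpha$.
\end{theorem}

Overshoots have exponential tails, so we may take $r$ of order $\log k$. Suppose, for example, that $k=\theta^{-3}$ and $\theta+\Delta\to0$. The overshoot test then has power tending to $1$. Yet enlarging the literature by a vanishing proportion, with nothing but further confirmations, brings every valid test down to $\alpha+o(1)$.

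\begin{remark}
Investigators often begin testing only at some size $n_0$, so that $b_n=\infty$ for $n<n_0$. Studies that succeed at this first look are fixed-size studies, as in Section \ref{s.fixed}. Theorem \ref{t.main} applies to a literature of studies that succeeded later, provided that $1/(n-n_0)$ is added to $\delta_n$. The proof is the same, since it uses the inequality $b_j\leq b_n$ only for a bounded number of steps $j$ preceding $n$.
\end{remark}

\section{A setting with arbitrary abandonment}\label{s.general}

So far, an attempt has been given up only at a lower boundary or for lack of resources, and our conclusion has been asymptotic. Both restrictions can be removed from the upper bound, at the price of a slightly larger constant.

Assume only that $0\leq b_1\leq b_2\leq\cdots$, and take $a_n=-\infty$. Replace $I(n)$ by an arbitrary measurable function $J_n(X_1,\dots,X_{n-1})\geq0$ of the earlier data. The literature is then the Poisson process whose intensity on $\{\tau=n\}$ is $J_n\,dP_\theta$. This covers any Poisson population of independent investigators, with any rules for giving up. Define $k$ and $\kappa$ as before, and let $J_n^0=\kappa e^{\theta b_n-n\psi(\theta)}J_n$. For Wald's threshold, $J^0$ again describes the same behavior by $\kappa A$ times as many investigators.

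\begin{theorem}\label{t.general}
Let $D$ be the Kullback--Leibler divergence of the literature generated by $(\theta,J)$ from the literature generated by $(0,J^0)$. For every $\theta>0$,
\[
D\leq\frac{k\theta^2q(\theta)^2}{8},
\qquad\text{where}\quad
q(\theta)=\frac{\E_\theta[X_1^2;\,X_1>0]}{\E_\theta[X_1;\,X_1>0]} .
\]
For Gaussian data,
\[
D\leq k\brac{\sqrt{\pi/8}+\theta/2}^2\,\frac{\theta^2}{2},
\]
and $\pi/8$ cannot be replaced by a smaller constant, even for Wald's threshold.
\end{theorem}

One Gaussian observation has divergence $\theta^2/2$. So each published study is worth less than one observation whenever $\theta\leq.7$, and at most $\pi/8\approx.39$ of one in the limit of small effects.

In this generality the overshoot test need not be valid, because giving up can distort the distance $U=b_\tau-S_{\tau-1}$ from which a study makes its last step. Validity is restored by conditioning on $U$ as well. If $\overline F$ is the tail function of $f$ and $H$ is false, the ratios $\overline F(X_\tau)/\overline F(U)$ of the published studies are independent and uniform for every $J$.

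\section{Discussion and scope}

Our results are not an objection to sequential designs whose outcomes are all reported. The loss comes from combining them with publication bias. An efficient sequential study puts nearly all of its information into the fact that it succeeded, and a reader who does not know the number of attempts cannot interpret that fact.

There are several ways to escape the bound. A registry of attempts makes the number of successes informative, as does any knowledge of the interest that is precise enough to exclude \eqref{eq.rival}. If significant findings in the opposite direction are also published, their frequency is informative. Investigators can test less often, which raises the worth $m/4$ of a long study. They can also commit to collecting and reporting further data after they succeed. In the Gaussian case, each such observation is worth as much as four entire studies. At a minimum, a report should say how often its data were tested, even when its error rate has been properly adjusted.

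The limits of the results should also be kept in mind. Theorem \ref{t.main} is a limit theorem, and we give no rate of convergence. We have assumed a known model with a common effect size, and investigators who stop at their first success. We have also treated only one kind of improvement. Replacing a study by one with a better method, which is part of the argument of \cite{CP}, lies outside our model.

Several lines of earlier work are close to ours. Conditioning on publication is the idea behind the methods of \cite{hedges,pcurve,puniform}, in which barely significant results already pull estimates downward. Fithian, Sun and Taylor \cite{fst} study the Fisher information left after selection. Marschner \cite{marschner} and Tarima and Flournoy \cite{tarima} split the information in a sequential trial into the part carried by the stopping decision and the part that remains after conditioning on it. Our constant $w$ is a limit of this conditional information, and the overshoot test is the standard conditional test in an exponential family. Chen and Andrews \cite{chenandrews} show that only the last batch of an unrestricted adaptive experiment can be used for conditional inference, when the decision to stop is made before that batch is seen. Our stopping rule is fixed, it depends on the last batch, and we do not require conditional validity. To our knowledge, the universal value of the remaining information is new, as is the proof that it sets the exact limit for all tests of a literature.

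The law of $R_\infty$ and its moments are classical in sequential analysis \cite{siegmund,changperes}, and we rederive the value of $w$ only for completeness. Local limit theorems for first passage over a flat boundary are due to Eppel \cite{eppel} and Doney \cite{doney}. Overshoots of curved boundaries by walks with drift are the subject of nonlinear renewal theory \cite{woodroofe}. We need a limit at zero drift, conditional on the exact passage time, and uniform over all protocols. We obtain it from a comparison argument based on total positivity \cite{karlin}.

\section{Proofs}\label{s.proofs}

For nonnegative functions $p,p'$ on $\mathbb R$, write $p\preceq p'$ if $p(y)p'(x)\leq p(x)p'(y)$ whenever $x<y$. We write $\lst$ for the usual stochastic order. Log-concavity gives
\begin{equation}\label{eq.tp2}
f(x-u)f(y-v)\geq f(x-v)f(y-u)\qquad\text{for }x\leq y,\ u\leq v,
\end{equation}
and the same holds for every $f_s$. The following facts are standard.

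\begin{lemma}\label{l.order}
Let $p,p'$ be integrable, with $p\preceq p'$.
\begin{enumerate}
\item[(i)] If $a\leq a'$ and $b\leq b'$, then $(p\one_{[a,b]})*f\preceq(p'\one_{[a',b']})*f$.
\item[(ii)] If $\mu$ is a finite measure on $(-\infty,b]$, then $\mu*f\preceq f(\cdot-b)$.
\item[(iii)] If $h\geq0$, and $hp$ and $hp'$ can be normalized to probability densities, then the first is stochastically smaller than the second.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x<y$, $y\in[a,b]$ and $x\in[a',b']$, then $x\in[a,b]$ and $y\in[a',b']$. So the truncations $g,g'$ in (i) satisfy $g\preceq g'$. For $x<y$, the difference $(g*f)(x)(g'*f)(y)-(g*f)(y)(g'*f)(x)$ equals
\[
\iint_{u<v}\big[g(u)g'(v)-g(v)g'(u)\big]\big[f(x-u)f(y-v)-f(x-v)f(y-u)\big]\,du\,dv,
\]
which is nonnegative. For (ii), put $v=b$ in \eqref{eq.tp2} and integrate against $\mu(du)$. For (iii), multiply the defining inequality by $h(x)h(y)$ and integrate over $x\leq r<y$.
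\end{proof}

\begin{lemma}\label{l.tail}
There are constants $\theta_1,C>0$, depending only on $f$, such that
\[
P_s(X_1-u>r\mid X_1>u)\leq Ce^{-r/C}
\]
for all $0\leq s\leq\theta_1$, $r\geq0$ and $u\geq0$ with $P_s(X_1>u)>0$.
\end{lemma}
\begin{proof}
Log-concave densities have exponential tails, so we can choose $\theta_1>0$ with $\psi(2\theta_1)<\infty$. We have $f_s(u+\cdot)\preceq f_s$ and $f_s\preceq f_{\theta_1}$. By Lemma \ref{l.order}(iii) with $h=\one_{(0,\infty)}$, the probability in question is at most $P_{\theta_1}(X_1>r\mid X_1>0)$.
\end{proof}

Given $\tau=n$ and $X_1,\dots,X_{n-1}$, the overshoot is $X_n-U$ conditioned on $X_n>U$, where $U=b_n-S_{n-1}\geq0$. So Lemma \ref{l.tail} bounds the tails of all overshoots uniformly for $s\leq\theta_1$. In particular, whenever these overshoots converge in distribution, their moments converge too.

We will use three classical facts about a random walk $Y_n$ whose steps have mean $0$, finite variance $\sigma^2$ and a bounded density \cite[Sections XII.2, XV.5 and XVIII.3]{feller}. Let $T=\min\{n:Y_n>0\}$ and $L=Y_T$.
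\begin{itemize}
\item $T$ is almost surely finite, and $\E T=\infty$.
\item The density of $Y_n/(\sigma\sqrt n)$ converges uniformly to the standard normal density.
\item For $0<z\leq1$ and $\lambda>0$, the Spitzer--Baxter identity holds:
\begin{equation}\label{eq.spitzer}
1-\E\big[z^Te^{-\lambda L}\big]=\exp\Big(-\sum_{n\geq1}\frac{z^n}{n}\,\E\big[e^{-\lambda Y_n};Y_n>0\big]\Big).
\end{equation}
If $L'$ is defined like $L$ for the walk $-Y_n$, the accompanying Wiener--Hopf factorization is
\begin{equation}\label{eq.wh}
1-\E e^{iuY_1}=\big(1-\E e^{iuL}\big)\big(1-\E e^{-iuL'}\big).
\end{equation}
\end{itemize}

We first treat straight boundaries through the origin. Let $G_{\eps,n}$ be the law of $R$ under $P_0(\,\cdot\mid\tau=n)$ for the protocol $a_j=-\infty$, $b_j=\eps j$. This is defined for all $n$ when $\eps\geq0$ is small, since $f$ is positive near $0$.

\begin{lemma}\label{l.line}
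For all sufficiently small $\eps\geq0$, the laws $G_{\eps,n}$ decrease stochastically in $n$ to a limit $G_\eps$. The limit $G_0$ is the law of $R_\infty$, and $G_\eps\to G_0$ as $\eps\to0$.
\end{lemma}
\begin{proof}
For any protocol, let $p_j$ be the density under $P_0$ of $S_j$, restricted to the event that the attempt continues through step $j-1$. Then
\begin{equation}\label{eq.rec}
p_1=f,\qquad p_{j+1}=(p_j\one_{[a_j,b_j]})*f,
\end{equation}
and the law of $S_n$ given $\tau=n$ is the normalized restriction of $p_n$ to $(b_n,\infty)$. For the present protocol, Lemma \ref{l.order}(ii) gives $p_2\preceq p_1(\cdot-\eps)$. By (i) and induction, $p_{n+1}\preceq p_n(\cdot-\eps)$. By (iii), $G_{\eps,n+1}\lst G_{\eps,n}$. Hence these laws have a weak limit $G_\eps$ on $[0,\infty)$.

To identify it, choose $t\geq0$ with $\psi'(t)=\eps$. We take $\eps$ small enough that $t<\min(\theta_1,1/C)$. Under $P_t$ the walk $Y_j=S_j-\eps j$ is centered, and its variables $T$ and $L$ are $\tau$ and $R$. The law of $L$ under $P_t(\,\cdot\mid T=n)$ is $G_{\eps,n}$ reweighted by $e^{tr}$. By Lemma \ref{l.tail}, it converges to $G_\eps$ reweighted by $e^{tr}$. Let $\ell(\lambda)$ be the Laplace transform of this limit.

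Since $\E_tT=\infty$, we have $\E_t[1-z^T]/(1-z)\to\infty$ as $z\uparrow1$. So any bounded range of values of $T$ contributes negligibly to $\E_t[1-z^T]$, and
\begin{equation}\label{eq.abel}
\frac{\E_t\big[(1-z^T)e^{-\lambda L}\big]}{\E_t[1-z^T]}\longrightarrow\ell(\lambda)\qquad\text{as }z\uparrow1 .
\end{equation}
On the other hand, the local limit theorem gives
\[
e_n(\lambda):=\E_t[e^{-\lambda Y_n};Y_n>0]\sim\frac1{\lambda\sigma\sqrt{2\pi n}} .
\]
Subtracting the case $z=1$ of \eqref{eq.spitzer} from the general case, we get
\begin{align*}
\E_t\big[(1-z^T)e^{-\lambda L}\big]
&=\big(1-\E_te^{-\lambda L}\big)\brac{\exp\Big(\sum_n\frac{1-z^n}{n}\,e_n(\lambda)\Big)-1}\\
&\sim\frac{1-\E_te^{-\lambda L}}{\lambda}\cdot\frac1{\sigma\sqrt{2\pi}}\sum_n\frac{1-z^n}{n^{3/2}}
\qquad\text{as }z\uparrow1 .
\end{align*}
Here we used that the last sum tends to $0$, while its ratio to $1-z$ tends to $\infty$. Comparing with \eqref{eq.abel}, we see that $\ell(\lambda)$ is proportional to $(1-\E_te^{-\lambda L})/\lambda$. This is the Laplace transform of the function $P_t(L>r)$. Therefore $G_\eps$ has density proportional to
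\[
e^{-tr}P_t(L>r),\qquad r>0 .
\]
For $\eps=0$ this is the law of $R_\infty$.

As $\eps\to0$ we have $t\to0$, and the step density $f_t(\cdot+\eps)$ converges to $f$ in $L^1$. So the law of any fixed number of steps of $Y$ converges in total variation. Since $T$ is almost surely finite for the limiting walk, $P_t(L>r)\to P_0(L>r)$ for every $r$. Lemma \ref{l.tail} and dominated convergence now give $G_\eps\to G_0$.
\end{proof}

The next lemma is the source of the universality in Theorem \ref{t.main}. It traps an arbitrary boundary between a chord and a horizontal line, both of which give the same limit.

\begin{lemma}\label{l.universal}
Consider any sequence of protocols and sizes $n$ with $P_0(\tau=n)>0$ and $\delta_n\to0$. Along this sequence, the law of $R$ under $P_0(\,\cdot\mid\tau=n)$ converges to the law of $R_\infty$.
\end{lemma}
\begin{proof}
Call this law $G$, and put $\eps=b_n/n$ and $g=b_n-a_n$. By assumption $n\to\infty$, $\eps\to0$ and $g\to\infty$.

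For $j\leq n$ we have $\eps j\leq b_j$, with equality at $j=n$. Apply Lemma \ref{l.order}(i) inductively to \eqref{eq.rec}, and then apply (iii). This gives $G_\eps\lst G_{\eps,n}\lst G$.

For the other direction, fix $m\geq1$ and let $n>m$. Since $b_{n-m}\leq b_n$, Lemma \ref{l.order}(ii) gives $p_{n-m+1}\preceq f(\cdot-b_n)$. In the remaining $m-1$ steps of \eqref{eq.rec}, truncate the left side to $[a_j,b_j]$ and the right side to $[a_n,b_n]$. By (i), the order is preserved. The right side then describes a walk that starts at $b_n$ and stays in $[a_n,b_n]$ for $m-1$ steps. By (iii), $G$ is stochastically smaller than the law of $S_m$ under $P_0$ conditioned on
\[
-g\leq S_1,\dots,S_{m-1}\leq0<S_m .
\]
As $g\to\infty$, this law converges in total variation to $G_{0,m}$.

By Lemma \ref{l.line}, for every $r$ and $m$ we therefore have
\[
G_0(r,\infty)\leq\liminf G(r,\infty)\leq\limsup G(r,\infty)\leq G_{0,m}(r,\infty).
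\]
Letting $m\to\infty$ finishes the proof.
\end{proof}

We now compare the true literature with its rival. Let $Q_\theta$ be the law of one study published under $(\theta,I)$, so that the literature is a Poisson process with intensity $kQ_\theta$. On $\{\tau=n\}$, the likelihood ratio of $X_1,\dots,X_n$ is
\[
\frac{dP_\theta}{dP_0}=e^{\theta b_n-n\psi(\theta)}\,e^{\theta R}.
\]
By \eqref{eq.rival}, the literature generated by $(0,I_0)$ has intensity $kQ_0$, where
\begin{equation}\label{eq.Q0}
dQ_0=\kappa e^{-\theta R}\,dQ_\theta .
\end{equation}
The choice of $\kappa$ makes $Q_0$ a probability measure. For $0\leq s\leq\theta$, put $\Lambda(s)=\log\E_{Q_0}e^{sR}$ and $dQ_s=e^{sR-\Lambda(s)}dQ_0$. Then $\Lambda(\theta)=\log\kappa$, so the notation is consistent, and $\Lambda''(s)=\Var_{Q_s}(R)$. The two Poisson processes have the same total intensity. Hence their log-likelihood ratio, computed from all the raw data, is
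\begin{equation}\label{eq.llr}
\mathcal L=\sum_{i=1}^K\big(\theta R_i-\Lambda(\theta)\big).
\end{equation}
Under $Q_s$, given the size of a study and all but its last observation, the last observation has density proportional to $f_s\one_{(U,\infty)}$. So Lemma \ref{l.tail} applies to $Q_s$ when $s\leq\theta_1$.

\begin{proof}[Proof of Theorems \ref{t.main} and \ref{t.rival}]
It suffices to prove the limiting statements along an arbitrary sequence of instances with $\theta+\Delta\to0$ and $\theta\sqrt{wk}\to\xi\in[0,\infty]$.

Let $m_s(n)$ and $v_s(n)$ be the mean and variance of $R$ under $P_s(\,\cdot\mid\tau=n)$. These laws are exponential reweightings of one another, so $\partial_sm_s(n)=v_s(n)$. For $s\leq\theta$, Lemma \ref{l.tail} shows that they are within $O(\theta)$ of one another in total variation, uniformly in $n$. The same is true of the laws $Q_s$. Also, $\Delta\to0$ says that $\delta_\tau\to0$ in probability under $Q_\theta$. Lemmas \ref{l.tail} and \ref{l.universal} therefore give
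\begin{equation}\label{eq.vars}
\E_{Q_\theta}\Big[\sup_{0\leq s\leq\theta}|v_s(\tau)-w|\Big]\to0
\qquad\text{and}\qquad
\sup_{0\leq s\leq\theta}|\Lambda''(s)-w|\to0 .
\end{equation}

\emph{The upper bound.} There is nothing to prove if $\xi=\infty$, so let $\xi<\infty$. Put $Z=\theta R-\Lambda(\theta)$. By \eqref{eq.vars} and Taylor's theorem, $Z$ has mean $(w/2+o(1))\theta^2$ under $Q_\theta$, and mean $-(w/2+o(1))\theta^2$ under $Q_0$. Under both, $\E Z^2=(w+o(1))\theta^2$ and $\E|Z|^3=O(\theta^3)$. The characteristic function of $\mathcal L$ is $\exp\big(k\,\E[e^{iuZ}-1]\big)$. So $\mathcal L$ converges in distribution to $N(\xi^2/2,\xi^2)$ for the true literature, and to $N(-\xi^2/2,\xi^2)$ for its rival.

Suppose that a test accepts the rival literature with probability at most $\alpha$. By the Neyman--Pearson argument, for every real $x$ its power is at most
\[
e^x\alpha+\Pr\nolimits_{\theta,I}(\mathcal L>x)-e^x\Pr\nolimits_{0,I_0}(\mathcal L>x).
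\]
If $\xi>0$, take $x=z_\alpha\xi-\xi^2/2$. The bound then tends to $\Phi(\xi-z_\alpha)$. If $\xi=0$, it tends to $e^x\alpha$ for each $x>0$, and we let $x\downarrow0$. This proves Theorem \ref{t.rival}, and hence part (a).

\emph{The lower bound.} Let $W=\sum_iR_i$, and condition on the sizes $n_1,\dots,n_K$. The law of $W$ under $\theta$ is its null law reweighted by $e^{\theta W}$. So the overshoot test always has power at least $\alpha$, which settles the case $\xi=0$.

If $\xi>0$, then $k\to\infty$, and $K/k\to1$ in probability. Put $M_s=\sum_im_s(n_i)$ and $V_s=\sum_iv_s(n_i)$. By \eqref{eq.vars} and Markov's inequality, $\sup_{s\leq\theta}|V_s/k-w|\to0$ in probability. Consequently
\[
\frac{M_\theta-M_0}{\sqrt{wk}}=\frac1{\sqrt{wk}}\int_0^\theta V_s\,ds\longrightarrow\xi
\]
in probability. The overshoots are conditionally independent, with bounded third moments. By the Berry--Esseen theorem, for $s=0$ and for $s=\theta$, the conditional distribution function of $(W-M_s)/\sqrt{wk}$ under $s$ converges uniformly to $\Phi$, in probability. So the critical value of the test is $M_0+(z_\alpha+o_P(1))\sqrt{wk}$, and its power tends to $\Phi(\xi-z_\alpha)$. This proves (b), including the case $\xi=\infty$.

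\emph{The constant.} Apply \eqref{eq.wh} to $S_n$ under $P_0$. If $f$ is symmetric, then $L'$ has the law of $L$. Dividing by $u^2$ and letting $u\to0$ gives $(\E_0L)^2=1/2$. The characteristic function of $R_\infty$ is $(\E_0e^{iuL}-1)/(iu\E_0L)$. So the difference of two independent copies of $R_\infty$ has characteristic function
\[
\frac{2\big(1-\E_0e^{iuX_1}\big)}{u^2}=1-\frac{\E_0X_1^4}{12}\,u^2+O(u^4).
\]
Its variance $2w$ therefore equals $\E_0X_1^4/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.paradox}]
Add an independent Poisson process of studies with intensity $(e^{\theta(r-R)}-1)_+\,k\,dQ_\theta$. Its members have $R<r$, and its total intensity is at most $k(e^{\theta r}-1)$. The enlarged literature has intensity $\max(1,e^{\theta(r-R)})\,k\,dQ_\theta$.

By \eqref{eq.Q0}, a false hypothesis with profile $(e^{\theta r}/\kappa)I_0$ generates a literature with intensity $e^{\theta(r-R)}\,k\,dQ_\theta$. The first intensity exceeds this one by a measure of mass at most $kQ_\theta(R>r)$. So the two literatures can be coupled to agree except with probability at most $kQ_\theta(R>r)$, which proves the first assertion. For the second, note that the addition cannot lower the acceptance probability of such a test, and let $r\to\infty$.
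\end{proof}

\begin{proof}[Proof of Theorem \ref{t.general}]
The derivation of \eqref{eq.Q0} and \eqref{eq.llr} is unchanged when $J$ replaces $I$. Thus
\begin{equation}\label{eq.kl}
D=k\big(\theta\Lambda'(\theta)-\Lambda(\theta)\big)=k\int_0^\theta s\,\Var_{Q_s}(R)\,ds .
\end{equation}
Under $Q_s$, given $U=u\geq0$, the overshoot has density proportional to $f_s(u+r)$ on $r>0$. We have $f_s(u+\cdot)\preceq f_s$ and $f_s\preceq f_\theta$. Lemma \ref{l.order}(iii) with $h(r)=\max(r,0)$ then gives
\[
\E_{Q_s}[R^2\mid U]\leq q(\theta)\,\E_{Q_s}[R\mid U].
\]
Writing $\mu=\E_{Q_s}R$, we obtain $\Var_{Q_s}(R)\leq q(\theta)\mu-\mu^2\leq q(\theta)^2/4$. With \eqref{eq.kl}, this is the first bound.

For Gaussian data, $q(\theta)-\theta$ is the mean of the density proportional to $(y+\theta)_+e^{-y^2/2}$. This function is $\preceq y_+e^{-y^2/2}$, whose normalization has mean $\sqrt{\pi/2}$. So $q(\theta)\leq\sqrt{\pi/2}+\theta$, which gives the second bound.

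For sharpness, take Wald's threshold $b_n=(\log A)/\theta+n\theta/2$ with $A$ fixed, and let $\theta\to0$. Suppose that an investigator whose first observation lies in $(b_1-\sqrt\theta,\,b_1]$ takes a second one with probability $p$, and that no other attempt is ever extended. Since $b_1\sqrt\theta\to\infty$, the ratio of the probability of this interval to $P_\theta(X_1>b_1)$ tends to infinity. A second observation succeeds with probability tending to $1/2$. So we can choose $p$ to make studies of size $2$ a fraction $\pi/4$ of the literature's intensity.

For these studies $U\to0$, and the overshoot converges to the absolute value of a standard normal. For studies of size $1$ we have $U=b_1\to\infty$, and the overshoot converges to $0$. Hence, uniformly for $s\leq\theta$,
\[
\Var_{Q_s}(R)\longrightarrow\frac\pi4-\brac{\frac\pi4}^2\frac2\pi=\frac\pi8 .
\]
By \eqref{eq.kl}, $D=(\pi/8+o(1))\,k\theta^2/2$.
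\end{proof}

\end{document}
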